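\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand\lang{\mathcal{L}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Sorts{\mathcal{S}}
\newcommand\imp{\Rightarrow}
\newcommand\Leaf{\mathtt{Leaf}}
\newcommand\Node{\mathtt{Node}}
\newcommand\nil{\mathtt{nil}}
\newcommand\Graft{\mathit{Graft}}
\newcommand\cl{\mathit{cl}}

\title{Tuple Patterns with Context Variables\\ and Their Applications to Program Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariants of programs over recursive data types often say that two values share a part of unbounded size. Kobayashi, Sato, Shinohara, and Yoshinaka express such invariants for lists by tuple patterns, which they require to be \emph{solvable} so that candidate invariants can be checked. We show that for lists and trees of integers, solvability can be replaced by a bound on the number of pattern variables.
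We consider equations with tree variables, context variables, and reversal of flat lists, over data types with at least two values each. We determine the data type declarations for which Boolean combinations of existentially quantified systems of such equations have a decidable satisfiability problem. These \emph{tame} declarations include all those in which every recursive cycle stores an integer.
For a tame declaration and a given $k$, we then prove it decidable whether a system of constrained Horn clauses has a model in which each predicate is a conjunction of arbitrary tuple patterns with at most $k$ variables each. The same holds for Boolean combinations of a given number of such conjunctions. Without the bound $k$, the problem is undecidable already for integer lists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
Many verification tools reduce the safety of a program to the satisfiability of constrained Horn clauses (CHCs). When the program manipulates algebraic data types (ADTs), a model of the clauses often has to relate two values at an unbounded depth. Consider the following OCaml program.
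\begin{quote}
\begin{verbatim}
type tree = Leaf | Node of int * tree * tree
let rec graft x s t = match t with
    Leaf -> s
  | Node(y,l,r) -> if x < y then Node(y, graft x s l, r)
                   else Node(y, l, graft x s r)
let main x x' s s' t =
  if graft x s t = graft x' s' t then assert (s = s')
\end{verbatim}
\end{quote}
The function \texttt{graft} searches $t$ with the key $x$ and puts $s$ in place of the leaf that it reaches. The assertion never fails if the following clauses are satisfiable.
\begin{align*}
&\Graft(x,s,\Leaf,s).\\
&x<y\land \Graft(x,s,l,l')\imp \Graft(x,s,\Node(y,l,r),\Node(y,l',r)).\\
&x\ge y\land \Graft(x,s,r,r')\imp \Graft(x,s,\Node(y,l,r),\Node(y,l,r')).\\
&\Graft(x,s,t,u)\land\Graft(x',s',t,u)\imp s=s'.
\end{align*}
A model is given by the instances of the \emph{tuple pattern} $(x,\,s,\,C[\Leaf],\,C[s])$, where $C$ ranges over trees with one hole. For the last clause, either both grafts replace the same leaf of $t$, or both $s$ and $s'$ are $\Leaf$.

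Kobayashi et al.~\cite{STP} introduced tuple patterns for words. They proved it decidable whether CHCs over words have a model made of conjunctions of \emph{solvable} tuple patterns (CSTPs). A pattern is solvable if its variables can be isolated by repeatedly removing known prefixes and suffixes. Non-membership in such a pattern is an existential property, so a candidate model can be checked by solving word equations. They left trees and Boolean combinations of patterns for future work.

Solvability excludes basic relations such as ``$y$ is a factor of $x$'' and ``$x$ is a square''. On trees the restriction is more serious, because even the pattern above does not determine $C$. Without solvability, however, checking a clause amounts to deciding a sentence
\begin{equation}
\forall \tilde x.\ \bigl(E(\tilde x)\imp \exists\tilde y.\,F(\tilde x,\tilde y)\bigr),
\label{eq:ae}
\end{equation}
where $E$ and $F$ are systems of equations. Such sentences are undecidable in general, both for words~\cite{JSSY,FR} and for contexts~\cite{Vorobyov}.

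\subsection{Our Approach}
The undecidability results concern finite alphabets, whereas the lists and trees in programs usually store integers. We show that \eqref{eq:ae} is decidable for such data.

The proof has two parts. First, the nodes of a counterexample that $E$ does not force to be equal can be given different integers. This does not directly bound the size of a counterexample, since $E$ may force long repetitions. It does bound the number of \emph{independent} nodes in a minimal one. Second, a tree with few independent nodes can be contracted to a single node while only boundedly many letters are in use at each stage. We construct a deterministic finite automaton that reads the contraction steps backwards and determines which systems of equations the tree satisfies. The construction builds on Je\.z's recompression~\cite{JezCU}, and determinism is what lets us handle negation.

Once candidates can be checked, models can be learned from positive samples as in~\cite{STP}. Termination of the learning process requires only a bound on the number of variables in a pattern.

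\subsection{Contributions and the Organization of This Paper}
Our results are the following. Throughout, every data type is assumed to have at least two values.
\begin{itemize}
\item A dichotomy for ADT declarations (Theorem~\ref{th:main}). Satisfiability of Boolean combinations of positive existential formulas, with context variables and reversal of flat lists, is decidable for tame declarations and undecidable for all others. The corresponding result of Je\.z~\cite{JezCU} covers equations without negation.
\item For tame declarations, an algorithm that decides whether CHCs have a model made of conjunctions of arbitrary patterns with at most $k$ variables (Theorem~\ref{th:chc}). Neither the size of the patterns nor the number of conjuncts is bounded. The result extends to Boolean combinations of a given number of conjunctions (Corollary~\ref{cor:bool}).
\item Undecidability of the same problem when $k$ is not given (Theorem~\ref{th:unbounded}).
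\end{itemize}
These are decidability results. One of our bounds comes from Kruskal's tree theorem, and we do not claim an efficient algorithm.

Section~\ref{sec:patterns} defines patterns and constraints and states the dichotomy. Section~\ref{sec:decide} gives the decision procedure, and Section~\ref{sec:chc} applies it to CHCs. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:conc} concludes. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Tuple Patterns and Constraints over ADTs}
\label{sec:patterns}

\subsection{Trees and Contexts}
A \emph{signature} consists of a finite set $\Sorts$ of sorts and finitely many constructors
$f:\Z^n\times s_1\times\cdots\times s_r\to s$, where $n,r\ge 0$.
A \emph{letter} is a constructor together with values for its $n$ integer fields. Its \emph{arity} is $r$, and letters of arity $0$ are \emph{constants}. A \emph{tree} is a finite well-sorted tree of letters. Thus integers belong to the labels of nodes and are not nodes themselves. We assume that each sort has at least two trees, and fix an upper bound $\rho\ge1$ on the arities.

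A \emph{piece} is a nonempty connected part of a tree. The missing children of its nodes are its \emph{ports}. Its \emph{profile} consists of the sort of its top node and the sorts of its ports, from left to right. Its \emph{shape} is obtained by forgetting the integers, and its \emph{height} is the number of nodes on a longest downward path. A \emph{context} is either a piece with one port, called the hole, or the empty context $\Box$. A \emph{loop} of sort $s$ is a nonempty context whose top node and hole both have sort $s$. A loop is \emph{bare} if it contains no integer.

A sort $s$ is a \emph{list sort} if each of its constructors has arity $0$, or has arity $1$ with argument sort $s$. Its unary letters are \emph{list letters}. The contexts from $s$ to $s$ are the words of list letters, so they can be reversed.

\subsection{Patterns and Constraints}
We use integer variables, tree variables $x$, and context variables $X$, each with a fixed nonempty type. A \emph{list variable} is a context variable from a list sort to itself. Tree terms are given by
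\[
u::=x\mid f(e_1,\ldots,e_n,u_1,\ldots,u_r)\mid X[u]\mid X^R[u].
\]
Here each $e_i$ is an \emph{integer term}, that is, an integer variable or a numeral. The reversal $X^R$ is allowed only for list variables. A \emph{context term} is a term in which exactly one leaf is $\Box$. A \emph{tuple pattern} $p$ is a tuple of integer, tree, and context terms, and $\lang(p)$ is the set of its instances.

\begin{example}
The pattern $(C[x],x)$ describes the subtree relation. The pattern $(X[\nil],Y[\nil],X^R[Y[\nil]])$ describes list reversal with an accumulator, the motivating example of~\cite{STP}. More generally, words over $\Z$ are contexts of integer lists, so all the tuple patterns of~\cite{STP} over $\Z$ are included, whether solvable or not. \qed
\end{example}

\begin{definition}
A \emph{positive formula} is built from equations between terms of the same type by $\land$, $\lor$, and $\exists$. A \emph{constraint} is a Boolean combination of positive formulas and of Presburger formulas over integer variables.
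\end{definition}
Disequations are constraints, and so are $\tilde u\in\lang(p)$ and $\tilde u\notin\lang(p)$ for every pattern $p$. The sentence \eqref{eq:ae} holds if and only if the constraint $E\land\neg\exists\tilde y.F$ is unsatisfiable. Note that an integer variable bound inside a positive formula occurs only in equations.

\subsection{Tame Signatures}
\begin{definition}
A signature is \emph{tame} if every sort $s$ that has a bare loop satisfies the following conditions.
\begin{enumerate}
\item[(T1)] All loops of sort $s$ are powers of a single loop.
\item[(T2)] No loop of any sort has a node of sort $s$ off the path to its hole.
\end{enumerate}
\end{definition}

\begin{example}
A signature without bare loops is tame. This covers lists, binary trees, red-black trees, and rose trees of integers, and binary trees with integers at the leaves. Peano numerals may be added as a separate sort. Lists of Booleans, lists of Peano numerals, lists of possibly empty integer lists, and binary trees without data are not tame. \qed
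\end{example}

\begin{theorem}[dichotomy]
\label{th:main}
Consider signatures in which each sort has at least two trees.
\begin{enumerate}
\item[(I)] Given a tame signature and a constraint over it, it is decidable whether the constraint is satisfiable.
\item[(II)] For every signature that is not tame, satisfiability of constraints is undecidable, even without reversal and Presburger formulas.
\end{enumerate}
\end{theorem}
We prove (I) in the next section and (II) in Appendix~\ref{sec:wild}.

\section{Deciding Constraints over Tame Signatures}
\label{sec:decide}

\subsection{Reduction to an Inclusion Problem}
A \emph{system} $F$ consists of a tuple of tree terms, called its \emph{target}, and a finite list of equations between tree terms. Its \emph{size} is the number of occurrences of constructors, tree variables, and context variables. We write $\lang(F)$ for the set of values of the target under solutions of the equations.

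\begin{lemma}
\label{lem:reduce}
Satisfiability of a constraint effectively reduces to finitely many questions of the form
\begin{equation}
\lang(E)\not\subseteq\lang(F_1)\cup\cdots\cup\lang(F_n),
\label{eq:inc}
\end{equation}
where $E$ has no integer variables.
\end{lemma}
\begin{proof}
Take a disjunctive normal form, and turn the existential variables of unnegated positive formulas into free variables. It then suffices to treat $\alpha\land\varphi\land\neg\psi$, where $\alpha$ is a Presburger formula, $\varphi$ is a conjunction of equations, and $\psi$ is a disjunction of existentially quantified conjunctions of equations.

The formulas $\varphi$ and $\psi$ are invariant under permutations of $\Z$ that fix their numerals. So we enumerate the possible sets of equalities among the free integer variables and these numerals. For each set consistent with $\alpha$, we substitute one assignment that realizes it. Equations between integer terms can then be eliminated.

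If $t_1\ne t_2$, a context $C$ is determined by $C[t_1]$ and $C[t_2]$. Indeed, suppose $C[t_i]=D[t_i]$ for $i=1,2$. Incomparable holes would give $t_1=t_2$, and strictly nested holes would make $t_1$ a proper subtree of itself. Hence each context equation can be replaced by two tree equations. Let the target list every free tree variable, and $X[t_1],X[t_2]$ for every free context variable $X$. Then $\varphi$ gives $E$, and the disjuncts of $\psi$ give the $F_i$.
\end{proof}
A tuple that witnesses \eqref{eq:inc} is called a \emph{counterexample}.

\subsection{Counterexamples with Few Independent Nodes}
Fix a solution of a system. Substitute the values of its integer variables, and delete the context variables whose values are empty. The \emph{forest} of the solution has one tree for each target term and one for each equation. The one or two terms that give rise to a tree are its \emph{sides}.

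On a given side, a node either comes from a constructor written in the term, in which case it is \emph{explicit}, or belongs to an occurrence of a variable. Two nodes are \emph{linked} if they are copies of the same node in the value of some variable. Links generate an equivalence relation, whose classes we call the \emph{classes} of the solution.

For example, let $a$ be a list letter. In every solution $X=a^i$ of $a(X[\nil])=X[a(\nil)]$, all nodes labeled $a$ form one class. So a solution with few classes can be large.

\begin{lemma}
\label{lem:classes}
Let the signature be tame. From an instance of \eqref{eq:inc} one can compute $m'$ and $\kappa$ with the following property. If there is a counterexample, then some counterexample is the target value of a solution with at most $\kappa$ classes, of a system of size at most $m'$ without integer variables.
\end{lemma}
The proof is in Appendix~\ref{sec:classes}. It is the only part of the procedure that uses tameness.

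\subsection{Codes}
\label{sec:codes}
We now allow new letters. Each has the profile of some piece over the signature with at most $\rho$ ports. Unary letters of a list sort are again called list letters. They carry a sort-preserving involution $a\mapsto\bar a$ that fixes the original letters, and the reverse of $a_1\cdots a_n$ is $\bar a_n\cdots\bar a_1$. The \emph{alphabet} of a forest or a tuple of trees is the set of its letters, closed under the involution.

An edge from a node labeled $a$ to its $i$-th child, labeled $b$, has \emph{type} $(a,i,b)$. The type is \emph{contractible} if $b$ is a constant or both $a$ and $b$ are unary. We partition the contractible types into \emph{seams}. For list letters $a$ and $b$, the set $\{(a,1,b),(\bar b,1,\bar a)\}$ is a seam. Every other contractible type forms a seam by itself.

A piece is \emph{simple} if the types of all its edges lie in one seam. It is then a single node, a node with one constant child, or a chain of unary letters. Within a seam, a letter has at most one successor and one predecessor. So a simple chain has at most three nodes or has period one or two.

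\begin{definition}[rounds and codes]
Let a forest and a linear order on the seams over its alphabet be given. A \emph{round} partitions the nodes into \emph{blocks} as follows. For each seam $G$ in turn, take the edges with type in $G$ of which neither end is yet in a block, and make each connected component of these edges a block. The nodes left at the end become singleton blocks. Each block is then replaced by a letter of the same profile. Two blocks receive the same letter exactly when they are equal, and mutually reversed chains receive letters $a$ and $\bar a$. The \emph{expansion} of the round maps each resulting letter to its block.

A \emph{code} of a tuple $t$ of trees is a sequence of rounds leading from $t=t_0$ through $t_1,t_2,\ldots$ to a tuple $t_n$ of constants. Its \emph{width} is the maximum size of the alphabets of $t_0,\ldots,t_n$.
\end{definition}

For a finite nonempty $D\subseteq\Z$, let $\Sigma_D$ be the set of letters whose integers lie in $D$. The following two lemmas are proved in Appendices~\ref{sec:rounds} and~\ref{sec:automaton}.

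\begin{lemma}
\label{lem:width}
From $m'$ and $\kappa$ one can compute $K$ with the following property. If a system without integer variables has size at most $m'$, then the target value of each solution with at most $\kappa$ classes has a code of width at most $K$.
\end{lemma}

\begin{lemma}
\label{lem:automaton}
Given $K$, $D$, and systems $E,F_1,\ldots,F_n$ over $\Sigma_D$ without integer variables, it is decidable whether some counterexample over $\Sigma_D$ has a code of width at most $K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}~(I)]
By Lemma~\ref{lem:reduce}, it suffices to decide \eqref{eq:inc}. By Lemmas~\ref{lem:classes} and~\ref{lem:width}, we need to look only for counterexamples with codes of a computable width $K$. Such a counterexample has at most $K$ distinct letters. After a permutation of $\Z$ that fixes the numerals of the systems, its integers lie in a computable finite nonempty set $D$ that contains these numerals.

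A map from $\Z$ to $D$ that fixes $D$ takes solutions to solutions. For targets over $\Sigma_D$, we may therefore replace each $F_i$ by the finitely many instantiations of its integer variables in $D$. Now Lemma~\ref{lem:automaton} applies.
\end{proof}

\section{Applications to Automated Verification}
\label{sec:chc}

\subsection{Models Made of Patterns with Boundedly Many Variables}
A \emph{clause} is a universally quantified formula
\[
P_1(\tilde u_1)\land\cdots\land P_m(\tilde u_m)\land\varphi\imp Q_1(\tilde v_1)\lor\cdots\lor Q_n(\tilde v_n),
\]
where the $P_i$ and $Q_j$ are predicate variables and $\varphi$ is a constraint. It is a CHC if $n\le 1$, and it is \emph{definite} if $n=1$.

A \emph{$k$-pattern} is a tuple pattern with at most $k$ distinct variables. A \emph{$k$-relation} is either the empty relation or a finite intersection of sets $\lang(p)$ for $k$-patterns $p$. The empty intersection is the full relation. A \emph{$k$-model} interprets every predicate by a $k$-relation.

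\begin{lemma}
\label{lem:closure}
Each finite set $M$ of tuples is contained in a least $k$-relation $\cl(M)$, which is computable. For every sequence $s_1,s_2,\ldots$ of tuples, there is $n$ such that $\cl(\{s_1,\ldots,s_n\})$ contains every $s_i$.
\end{lemma}
\begin{proof}
Let $\cl(\emptyset)=\emptyset$, and suppose $M\neq\emptyset$. Let $\Pi(M)$ be the set of $k$-patterns that match all of $M$ and whose size is at most the total number of nodes in $M$. Their numerals occur in $M$, so $\Pi(M)$ is finite up to renaming, and computable. Given any $k$-pattern $p$ that matches $M$, fix matching substitutions and delete the context variables that are empty in all of them. This gives $p'\in\Pi(M)$ with $\lang(p')\subseteq\lang(p)$. Hence $\cl(M)=\bigcap_{p\in\Pi(M)}\lang(p)$.

Let $M_n=\{s_1,\ldots,s_n\}$. Choose $1=n_0<n_1<\cdots<n_{k+1}$ so that each pattern in the finite set $\Pi(M_{n_j})$ that matches $M_{n_{j+1}}$ matches every $s_i$. Suppose that a $k$-pattern $p$ matches $M_{n_{k+1}}$, and fix matching substitutions. Let $V_j$ be the set of context variables that are nonempty in one of the first $n_j$ substitutions. Then $V_j=V_{j+1}$ for some $j\le k$. Deleting the context variables outside $V_j$ gives a pattern in $\Pi(M_{n_j})$ that matches $M_{n_{j+1}}$. This pattern matches every $s_i$, and so does $p$.
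\end{proof}

\begin{theorem}
\label{th:chc}
Given a tame signature, a finite set of clauses, and $k$, it is decidable whether the clauses have a $k$-model, and one can be computed if they do. A finite set of definite clauses has a computable least $k$-model.
\end{theorem}
\begin{proof}
We explore a tree whose nodes assign a finite set $M_P$ of samples to each predicate $P$. At the root all sets are empty. At each node, we use Theorem~\ref{th:main} to test whether $P\mapsto\cl(M_P)$ satisfies all clauses, and return this interpretation if it does. Otherwise we find a violated ground instance of a clause by enumeration. For each atom $Q(s)$ in its conclusion, we create a child in which $s$ is added to $M_Q$.

Every added sample lies outside the current closure. By Lemma~\ref{lem:closure} there is no infinite branch, so the tree is finite.

Suppose that a $k$-model $I$ contains the samples of a node. Then $I$ contains their closures, so it satisfies the premise of the violated instance, and hence one atom of its conclusion. Thus $I$ contains the samples of some child. Following such children, we reach a node at which the test succeeds and whose interpretation is contained in $I$. For definite clauses the tree is a path, and every failed test creates a child. Its last node therefore gives the least $k$-model.
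\end{proof}

\begin{corollary}
\label{cor:bool}
Given a tame signature, a finite set of CHCs, $k$, and $d$, it is decidable whether there is a model in which every predicate is a Boolean combination of at most $d$ many $k$-relations.
\end{corollary}
\begin{proof}
For each predicate, choose one of the finitely many Boolean functions of $d$ fresh predicates. Substitute it, convert the result to clauses, and apply Theorem~\ref{th:chc}.
\end{proof}

\begin{example}
The clauses in Section~\ref{sec:intro} have a $3$-model, so the procedure proves them satisfiable. A solvable pattern of arity $n$ has at most $n$ variables. Hence, with $k$ the largest arity of a predicate, the procedure also succeeds on every system of CHCs over integer lists that has a CSTP-model. \qed
\end{example}

\subsection{Limits of the Approach}
\begin{theorem}
\label{th:unbounded}
It is undecidable whether a finite set of CHCs over integer lists has a $k$-model for some $k$, even when all constraints are quantifier-free.
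\end{theorem}
\begin{proof}
We write list contexts as words and fix a list letter $a$. Given a deterministic two-counter machine, introduce a predicate $R_q$ of arity five for each state $q$. In every atom the first argument is $a$. The other four are restricted to $a^*$ by equations $Ya=aY$, and we read them as numbers. They hold the two counters, a clock $i$, and a sum $j$. Definite clauses start with all four at zero and simulate each step of the machine while updating $(i,j)$ to $(i+1,j+i)$. Further clauses say that any two tuples with the same $i$ have the same $j$.

Suppose that the machine halts, and let $n_1,\ldots,n_\ell\in\mathbb N^4$ be the vectors reached in state $q$. If $\ell=0$, let $R_q$ be empty. Otherwise interpret it by the pattern
\[
\bigl(Y_1\cdots Y_\ell,\ \ Y_1^{n_{1,1}}\cdots Y_\ell^{n_{\ell,1}},\ \ldots,\ Y_1^{n_{1,4}}\cdots Y_\ell^{n_{\ell,4}}\bigr).
\]
Its instances with first component $a$ are exactly the reached tuples, so we obtain a model.

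Conversely, in a $k$-model the vectors $n$ with $R_q(a,a^{n_1},\ldots,a^{n_4})$ form a semilinear set. The pairs $(i,j)$ that occur for some $q$ thus form a semilinear partial function, which grows at most linearly. If the machine does not halt, this function contains $(i,i(i-1)/2)$ for all $i$, a contradiction.
\end{proof}

\begin{remark}
Equalities between lengths cannot be added to constraints, since word equations with length equalities are undecidable~\cite{Gambhir}. Also, Theorem~\ref{th:main}~(II) concerns constraints. It does not settle the existence of $k$-models for CHCs with quantifier-free constraints over signatures that are not tame. \qed
\end{remark}

\section{Related Work}
\label{sec:rel}

\subsection{Tuple Patterns and Learning from Positive Samples}
The closest work is that of Kobayashi et al.~\cite{STP}. The loop in Theorem~\ref{th:chc} is theirs, with branching added for disjunctive conclusions. Their solvable patterns can be inferred in polynomial time, and their decidability theorem also holds over finite alphabets. Our result has neither property. It covers trees, unsolvable patterns, and bounded Boolean combinations.

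Lemma~\ref{lem:closure} adapts the known finite elasticity of pattern languages with boundedly many variables~\cite{Wright,MSW}. Without context variables, least patterns are computed by anti-unification~\cite{Plotkin}, and the whole first-order theory of trees is decidable~\cite{CL}.

\subsection{Word Equations and Context Unification}
Je\.z~\cite{JezCU} proved that satisfiability of context equations is in PSPACE. Appendix~\ref{sec:rounds} follows his method: popping letters from variables, charging new tree variables to the context variable that created them, and balancing popping against compression. Treating non-crossing pairs first comes from~\cite{JezWE}, and recompression with an involution from~\cite{DJP}. Those algorithms choose the compression to suit one system. Here every system follows a compression prescribed on the target, which permits a subset construction. Classes of positions are a standard tool for word equations~\cite{PR,KMP}.

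Quantified fragments of context unification are undecidable in general~\cite{NPR,Vorobyov}. For words, Day et al.~\cite{Day} show that equations combined with negated existential equations are undecidable over finite alphabets with at least two letters. Pattern inclusion is undecidable over those alphabets but decidable over an infinite one~\cite{JSSY,FR}. The positive theory of a countably generated free semigroup is decidable~\cite{VR}, but it does not allow the premise in \eqref{eq:ae}. Havlena et al.~\cite{HHHL} decide negated containment together with regular constraints and chain-free word equations. We are not aware of an earlier decision procedure for sentences of the form \eqref{eq:ae} with context variables over trees.

\subsection{Decidability of Invariant Inference}
As in Karr's analysis of affine equalities~\cite{Karr}, our procedure terminates because ascending chains are finite. The use of a quadratic counter to rule out invariants in Theorem~\ref{th:unbounded} follows Monniaux~\cite{Monniaux}, who has since shown that the existence of polyhedral invariants is undecidable for linear systems~\cite{Monniaux26}.

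\section{Conclusions}
\label{sec:conc}
We have classified the signatures over which Boolean combinations of positive existential formulas with context variables are decidable. Over these signatures, one can decide whether CHCs have a model made of tuple patterns with a given number of variables, with no solvability condition. It remains to determine the complexity of both problems, to allow order constraints on the integers inside a pattern, and to treat functions between data types, such as flattening a tree into a list.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:classes}}
\label{sec:classes}
An edge of a forest is a \emph{cut} if, on some side, its ends do not belong to the same occurrence of a variable. A solution of a system of size $c$ has at most $c$ cuts. For a node $w$ of a piece $S$, let $S_w$ be the piece formed by $w$ and its descendants in $S$. We give names to the ports of $S$, and $S_w$ inherits them.

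\subsubsection{Shortening a Piece}
Write $S\sqsubseteq_c T$ if $S$ and $T$ have the same ports and the following holds for \emph{each} $j\in\{0,\ldots,c\}$: the shape of $T$ is obtained from that of $S$ by inserting loops into some of the edges whose lower ends have depth $j$ modulo $c+1$. Thus the insertions can be made to avoid any $c$ given edges.

\begin{lemma}
\label{lem:kruskal}
From $c$, $d\ge1$, and $p$, one can compute $h$ with the following property. Every piece $H$ with at most $p$ ports and height greater than $h$ has a node $v$ and a proper descendant $w$ such that $H_w\sqsubseteq_c H_v$ and $H_w$ has height at least $d$.
\end{lemma}
\begin{proof}
Consider shapes whose ports are named from $\{1,\ldots,p\}$. For a fixed $j$, cut a shape at all edges whose lower ends have depth $j$ modulo $c+1$. The parts have bounded height. Regarding each part, with its named ports, as a symbol gives a tree over a finite ranked alphabet.

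By Kruskal's theorem~\cite{Kruskal}, homeomorphic embedding is a well-quasi-order on such trees. Well-quasi-orders are closed under finite products, so we may also require that the root be mapped to the root. Such an embedding between shapes with the same ports is exactly an insertion of loops at the edges where we cut. Taking the product over $j$, we see that every infinite sequence of shapes contains $S_i\sqsubseteq_c S_{i'}$ with $i<i'$.

Consider the finite sequences $S_0,S_1,\ldots$ without such a pair in which $S_i$ has height $d+i$. They form a finitely branching tree with no infinite branch. This tree is finite, and we can construct it because $\sqsubseteq_c$ is decidable. Let $h$ be $d$ plus the largest length of such a sequence. Along a longest path of $H$, the pieces $H_w$ take every height up to that of $H$, which gives the required pair.
\end{proof}

\subsubsection{Transferring Solutions}
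Let $\tau$ be a tuple of trees that may contain a placeholder letter $g$ with the profile of a piece $S$. If $S$ is a chain of list letters, $\tau$ may also contain $\bar g$. We write $\tau[S]$ for the result of replacing $g$ by $S$ and $\bar g$ by the reverse of $S$.

\begin{lemma}
\label{lem:transfer}
From $c$ and $p$ one can compute $c'$ and $d$ with the following property. Let $F$ be a system of size at most $c$, and let $S\sqsubseteq_{c'}T$. Suppose that $S$ has at most $p$ ports, has height at least $d$, and contains no bare loop. Suppose also that the integers in $S$ are pairwise distinct and occur in none of $F$, $\tau$, and $T$. Then $\tau[S]\in\lang(F)$ implies $\tau[T]\in\lang(F)$.
\end{lemma}
\begin{proof}
Let $n=|\Sorts|$, $q=3(c+p+1)$, $\ell=2n+(q+1)(n+1)$, and $d=2\ell$. Fix a solution of $F$ with target value $\tau[S]$. We identify each edge of $S$ by nearby integers, and then insert loops at edges whose occurrences stay away from the cuts.

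\emph{Step 1: anchors.}
Mark a node $w$ of $S$ if $S_w$ has a port. Also mark it if $S_w$ is a tree that contains an integer and occurs in the forest with a cut inside it. The subtrees of the forest that contain a given cut are nested. Since the integers of $S$ are distinct, the nodes marked because of this cut lie on one downward path of $S$.

Let $P$ consist of the top node of $S$, the marked nodes, and their ancestors. It has at most $c+p+1$ leaves. Call a node of $P$ \emph{special} if one of its children is a port or it does not have exactly one child in $P$. There are at most $q$ special nodes.

An \emph{anchor} is either a single node of $S$ that carries an integer, or a tree $S_w$ with $w\notin P$ that contains an integer. No occurrence of an anchor in the forest contains a cut.

We claim that every simple path of $S$ with $\ell$ nodes passes through the top node of an anchor or through its parent. The nodes of the path outside $P$ form at most two vertical segments. If one has more than $n$ nodes and top node $w$, then $S_w$ contains a loop. The loop is not bare, so $S_w$ is an anchor. Otherwise the path has at least $(q+1)(n+1)$ consecutive nodes in $P$, and hence $n+1$ consecutive nodes that are not special. These form a vertical segment, and two of them have the same sort. The loop between these two is not bare. So either a node on the path to its hole or a subtree hanging off that path is an anchor. This proves the claim.

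Since $S$ has height at least $2\ell$, every node starts a simple path with $\ell$ nodes. Thus every node is within distance $\ell$ of the top of an anchor.

\emph{Step 2: blocked edges.}
For each edge $e$ of $S$ we define a piece $U_e$ of $S$. If $e$ joins two list letters, let $U_e$ consist of its two ends. Both carry integers, since $S$ has no bare loop, and we take the upper one as the anchor of $e$. In this case only, occurrences of the reverse of $U_e$ also count as occurrences of $U_e$. For any other $e$, choose an anchor whose top is within distance $\ell$ of an end of $e$. Let $U_e$ be the smallest piece containing $e$ and this anchor.

Call $e$ \emph{blocked} if some occurrence of $U_e$ in the forest contains a cut. The cut is outside the anchor, so it is within distance $\ell+1$ of the anchor's top. A node of the forest is the top of occurrences of at most two anchors. An anchor serves only edges within distance $\ell+1$ of its top. As degrees are at most $\rho+1$, the number of blocked edges has a bound $c'$ computable from $c$ and $\ell$.

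\emph{Step 3: insertion.}
Since $S\sqsubseteq_{c'}T$, the shape of $T$ is obtained by inserting loops $W_e$ into some unblocked edges $e$ of $S$. Give each $W_e$ the integers that it has in $T$. In the forest, insert $W_e$ into the image of $e$ in every occurrence of $U_e$, reversing $W_e$ if the occurrence is reversed. All insertions are simultaneous. If several $e$ compete for one edge, use the first in a fixed order.

Each of these occurrences has no cut, so on each side it lies inside one occurrence of a variable. We can therefore perform the insertions in the values of the variables. They commute with the reversal of list variables, because only the pieces $U_e$ made of two list letters fit into such a variable. Hence we obtain another solution of $F$.

Each $U_e$ is connected and contains an integer that identifies a node of $S$. So its occurrences in $\tau[S]$ are exactly its copies inside the copies of $S$. (When $e$ joins two list letters, an occurrence cannot straddle two copies, because $S$ has height at least three.) The new target value is therefore $\tau[T']$, where $T'$ differs from $T$ only in the integers inherited from $S$.

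Finally, map each of these integers to the integer at the same position of $T$, and fix all other integers. This map takes solutions of $F$ to solutions of $F$, and takes $\tau[T']$ to $\tau[T]$.
\end{proof}

\subsubsection{Minimal Counterexamples}
\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Among the solutions of $E$ whose target value is a counterexample, choose one whose forest has the fewest nodes. Let $t$ be its target value.

\emph{Step 1: bare loops.}
Let $s$ be a sort with a bare loop. By (T1), the loops of sort $s$ are the powers of one bare loop $A_s$. These sorts and loops are computable, because a smallest bare loop of a sort has height at most $2|\Sorts|$.

A tree has at most $\rho^{|\Sorts|}$ topmost nodes of sort $s$. Otherwise, in the union of the paths from the root to these nodes, some path would contain two branching nodes of the same sort. The loop between them would violate (T2). Write the subtree at a topmost node of sort $s$ as $A_s^i[t']$ with $i$ maximal. By (T1), every loop of sort $s$ in this subtree lies within $A_s^i$.

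For each tree of the forest, choose a side $u$. For each such $s$ and each topmost node of sort $s$ in the tree, add the equations
\[
u=Z[Y[z]],\qquad Y[A_s[t_s]]=A_s[Y[t_s]],
\]
where $Z,Y,z$ are fresh and $t_s$ is a fixed tree of sort $s$. Extend the solution so that $Y$ is the occurrence of $A_s^i$ above. The resulting system $E'$ has size at most a computable $m'$.

The second equation links each copy of $A_s$ to the next, and the first copy is explicit. Thus, in the extended forest, every node in a bare loop is equivalent to an explicit node. Also, every class without an explicit node meets the original forest. We bound the number of classes of the extended solution.

\emph{Step 2: regions.}
Call a node \emph{busy} if, on some side, it is explicit, or is the top of an occurrence of a variable, or is the parent of such a node. There are at most $2m'$ busy nodes. A node that is not busy lies, on each side, in one occurrence of a variable together with all its neighbors. So every link from it also links its neighbors to neighbors of its image.

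Call a node \emph{free} if its class has no busy node. A \emph{region} is a maximal connected set of free nodes. By Step 1, no region contains a bare loop. On each side, a region and its neighbors lie in one occurrence of a variable. A link at any of its nodes therefore maps the whole region onto a region. This map is an isomorphism of pieces or the reversal of a chain of list letters. Consequently, two distinct nodes of a region are equivalent only if the region is such a chain and the nodes are in mirror positions.

Let $b=2m'(\rho+1)$. At most $b$ classes contain a neighbor of a non-free node. Indeed, a shortest sequence of links from the non-free node to a busy node carries the neighbor to a neighbor of that busy node.

Roots are busy, so the top of every region has a non-free parent. Hence there are at most $b$ regions that together meet all classes of free nodes. Moreover, a region that is not a chain has at most $b$ nodes with non-free children. So every region has at most $p=b\rho$ ports.

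\emph{Step 3: regions are small.}
Let $c$ bound the sizes of the $F_i$. Obtain $c'$ and $d$ from Lemma~\ref{lem:transfer}, and then $h$ from Lemma~\ref{lem:kruskal} for $c'$, $d$, and $p$.

Let $R$ be a region. Let $H=R$ if the nodes of $R$ are pairwise inequivalent. Otherwise let $H$ consist of the upper $\lfloor |R|/2\rfloor$ nodes of the chain $R$. In both cases the nodes of $H$ are pairwise inequivalent. Suppose that $H$ has height greater than $h$, and take $S=H_w$ and $T=H_v$ from Lemma~\ref{lem:kruskal}.

Consider the images of $T$ under compositions of links. If two images share a node, it comes from the same node of $T$ in both. The two compositions then differ by a symmetry of $R$ that fixes a node of $H$, and this symmetry is the identity. So distinct images are disjoint, and each has a definite orientation. The family of images is closed under links, and on each side every image lies within one occurrence of a variable.

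Give $S$ fresh, pairwise distinct integers, and replace every image of $T$ by $S$, reversed where the image is reversed. By the previous paragraph, the replacement can be performed in the values of the variables. We obtain a solution of $E'$, and hence one of $E$. The latter has a smaller forest, since $S$ is smaller than $T$ and some image lies in the original forest.

The old and new target values have the forms $t=\tau[T]$ and $\tau[S]$. By Lemma~\ref{lem:transfer}, $\tau[S]$ belongs to no $\lang(F_i)$. This contradicts minimality.

Thus $H$ has height at most $h$, and $R$ has at most $2h\rho^h+1$ nodes. We may take $\kappa=2m'+b(2h\rho^h+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}
\label{sec:rounds}
From here to the end of Appendix~\ref{sec:automaton}, systems have no integer variables and may contain new letters.

A \emph{homomorphism} maps each letter to a piece of the same profile and commutes with reversal. It is \emph{simple} if all its images are simple. The expansion of a round is a simple homomorphism. We write $F\to_\eta F'$ if some substitution $\theta$ of terms for variables makes $\theta(F)$ and $\eta(F')$ syntactically equal, after reversals are pushed down to variables and letters.

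If $\sigma'$ solves $F'$, then $\eta\circ\sigma'$ solves $\eta(F')=\theta(F)$. Composing with $\theta$ gives the following fact.
\begin{equation}
\text{If $F\to_\eta F'$ and $t'$ is a target value of $F'$, then $\eta(t')$ is a target value of $F$.}
\label{eq:sound}
\end{equation}
Call a class \emph{hidden} if none of its nodes is explicit on any side.

\begin{lemma}
\label{lem:simulate}
From $m$ and $q$ one can compute $N(m,q)$ with the following property. Take a solution of a system $F_0$ of size at most $m$, and apply successive rounds to its forest. In each round, let an initial list of at most $q$ seams be prescribed arbitrarily. Then the remaining seams can be ordered so that the successive forests are those of solutions of systems
\[
F_0\to_{\eta_0}F_1\to_{\eta_1}F_2\to_{\eta_2}\cdots
\]
of size at most $N(m,q)$, where the $\eta_j$ are the expansions of the rounds. The number of hidden classes never increases.
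\end{lemma}
\begin{proof}
We delete a context variable whenever its value is empty. We process the seams one at a time, and replace the blocks formed at each seam by fresh letters at once. Fresh letters belong to no seam of the current round.

Call an edge \emph{exposed} if, on some side, it joins a node in an occurrence of a variable to a node outside that occurrence. If no exposed edge has its type in the current seam $G$, then on each side every block of $G$ is entirely explicit or lies inside one occurrence. We can then contract the blocks in the terms and in the values of the variables. This is consistent for reversed occurrences, because seams are closed under reversal.

\emph{Popping.}
If some exposed edge has its type in $G$, we call $G$ \emph{active}, and first move nodes from variables into the terms. There are two cases.

Suppose that $G$ joins unary letters. For each variable whose value has a unary top node, remove from the value the maximal chain of $G$-edges starting at that node, which may be a single node. Write this chain above the variable in the terms. Then do the same at the bottom of each remaining context variable whose hole has a unary parent. Now each exposed edge has a non-unary end or is an edge at which a maximal chain stopped. So its type is not in $G$.

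Suppose that $G=\{(a,i,b)\}$ with $b$ a constant. Replace each tree variable whose value is $b$ by $b$. Then, whenever the edge at the hole of an occurrence of $X$ has type $(a,i,b)$, substitute
\[
X\mapsto X[a(z_1,\ldots,z_{i-1},\Box,z_{i+1},\ldots,z_r)].
\]
The $z_j$ are fresh tree variables for the other children of the parent of the hole. Treat $X^R$ in the same way; there $a$ is unary and no variable is created. Again no exposed edge has its type in $G$ afterwards.

Popping is a substitution, and contraction is undone by expanding the fresh letters. Composing these steps over a round gives $F_j\to_{\eta_j}F_{j+1}$.

\emph{Number of variables.}
No context variable is created, and a surviving variable keeps its number of occurrences. A context variable $X$ creates tree variables only when a constant lies directly below the hole of one of its occurrences. Afterwards, as long as one of these variables survives, the argument of every occurrence of $X$ contains it below an explicit letter. So no such argument evaluates to a constant, and $X$ creates no further variables during that time.

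Hence at most $\rho-1$ variables created by $X$ exist at any moment, each with as many occurrences as $X$ had. There are thus always at most $\nu=\rho m$ occurrences of variables, and at most $2\nu$ exposed edges.

\emph{Order of the seams.}
After the prescribed seams, take first those that contain the type of no exposed edge at that moment. None of them becomes active, since contraction changes the type of an exposed edge only by introducing a fresh letter. At most $2\nu$ seams remain. So a round has at most $q+2\nu$ active seams. It writes at most $B=2\nu(q+2\nu)$ chains or single nodes into the terms, and each of them ends up within a single letter.

\emph{Size of the system.}
Let $\xi$ be the number of explicit letters at the start of a round. View the terms as trees, with tree variables as leaves and context variables as unary nodes. Suppose that they have $n_0$ leaves, and $n_1$ edges between two unary nodes. There are at most $2n_0$ non-unary nodes, and hence at most $2n_0$ maximal unary chains. So $\xi\le 4n_0+n_1$.

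There are at most $m\le\nu$ terms, and at most $2\nu$ edges touch a variable. Therefore at least $\xi/4-3\nu$ edges between explicit letters are contractible. Each of them has an end in a non-singleton block, since otherwise it would have been contracted at its seam. Thus at least $(\xi/4-3\nu)/(\rho+1)$ of the $\xi$ letters enter non-singleton blocks.

An explicit non-singleton block with no popped node contains at least two of these letters, and at most $B$ explicit blocks contain popped nodes. With $\delta=1/(8(\rho+1))$, the number of explicit letters after the round is therefore at most
\[
\xi-\frac{\xi/4-3\nu}{2(\rho+1)}+B\ \le\ (1-\delta)\xi+\nu+B.
\]
We may take $N(m,q)=\nu+\max\{m,(\nu+B)/\delta\}$.

\emph{Hidden classes.}
Popping destroys a link only when both its ends become explicit. So a class that is hidden after popping was already a hidden class. Contraction maps linked nodes to linked nodes, and explicit nodes to explicit nodes. Neither operation increases the number of hidden classes.
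\end{proof}

A tree with at least two nodes has a contractible edge. So successive rounds always lead to a forest of constants.

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Apply Lemma~\ref{lem:simulate} with $q=0$. Every resulting solution has at most $N(m',0)+\kappa$ classes. Equivalent nodes have the same letter up to the involution. Restricting the rounds to the target trees therefore gives a code of width at most $K=2(N(m',0)+\kappa)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:automaton}}
\label{sec:automaton}
Let $m$ bound the sizes of the given systems, and let $N=N(m,\rho K^2)$. Let $\mathcal A$ consist of $\Sigma_D$ and $K+8N$ new letters for each profile allowed in Section~\ref{sec:codes}. These profiles are computable from the signature. For list letters, take $K+8N$ that are fixed by the involution and equally many pairs that are exchanged by it. Every code of width at most $K$ of a tuple over $\Sigma_D$ can be renamed into $\mathcal A$.

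Let $\mathcal F$ be the finite set of systems over $\mathcal A$ of size at most $N$, up to renaming of variables. A system is \emph{solved} if it has no variables and each of its equations has identical sides.

Consider a code $t_0,\ldots,t_n$ over $\mathcal A$ of width at most $K$, with expansions $\eta_j$, so that $t_j=\eta_j(t_{j+1})$. Define subsets $\mathcal R_j$ of $\mathcal F$ as follows, where $\eta$ ranges over simple homomorphisms on $\mathcal A$.
\begin{itemize}
\item $\mathcal R_n$ is the least set that contains the solved systems with target $t_n$, and contains $F$ whenever $F\to_\eta F'$ for some $F'\in\mathcal R_n$ and some $\eta$ that fixes the letters of $t_n$.
\item For $j<n$, $\mathcal R_j$ contains $F$ if and only if $F\to_\eta F'$ for some $F'\in\mathcal R_{j+1}$ and some $\eta$ that extends $\eta_j$.
\end{itemize}

\begin{lemma}
\label{lem:exact}
If $t_0$ is over $\Sigma_D$ and $F$ is one of the given systems, then $F\in\mathcal R_0$ if and only if $t_0\in\lang(F)$.
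\end{lemma}
\begin{proof}
If $F\in\mathcal R_0$, then \eqref{eq:sound} gives a solution over $\mathcal A$ with target value $t_0$. Erase its new list letters, and replace every other new letter by a piece over the signature with the same profile. This commutes with reversal and fixes $F$ and $t_0$. So $t_0\in\lang(F)$.

Conversely, let $t_0\in\lang(F)$. By mapping $\Z$ onto $D$, we may take a solution over $\Sigma_D$. Apply Lemma~\ref{lem:simulate}. In round $j<n$, prescribe the at most $\rho K^2$ seams over the alphabet of $t_j$, in the order used by the code. The other seams do not occur in the target trees, so these become $t_{j+1}$. In later rounds, prescribe nothing and keep the names of the constants in $t_n$. When the whole forest consists of constants, substituting the solution gives a last step to a solved system.

It remains to choose names in $\mathcal A$. Let $F=F^0,F^1,\ldots$ be the systems obtained. At level $j$ we need names for the letters of the target value, of $F^j$, and of the expansion of $F^{j+1}$. A simple piece has at most three distinct letters. So at most $K+2N+6N$ names are needed, including images under the involution, and we can choose them to agree with the code. On the letters of $\mathcal A$ that are not used, let the expansion be the identity. The resulting steps witness $F\in\mathcal R_0$.
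\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:automaton}]
Let $\Lambda_j$ be the set of letters of $t_j$, and $\Delta_j$ the set of its edge types. Call $(\Lambda_j,\Delta_j,\mathcal R_j)$ the \emph{state} at level $j$. There are finitely many possible states. We compute those that occur, working from $t_n$ towards $t_0$.

A backward step is given by an order on the seams and a simple homomorphism $\eta_j$ that is injective on the alphabet of $t_{j+1}$. We must check that the round with this order turns $\eta_j(t_{j+1})$ back into $t_{j+1}$. Let the \emph{rank} of a letter $a$ be the position of the seam that contains the edge types of $\eta_j(a)$, or $\infty$ if $\eta_j(a)$ is a single node. The condition is the following.
\begin{quote}
For every $(a,i,b)\in\Delta_{j+1}$, if the edge connecting $\eta_j(a)$ to $\eta_j(b)$ is contractible, then the position of its seam is greater than the smaller of the ranks of $a$ and $b$.
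\end{quote}
The condition is necessary, since otherwise both ends of that edge would be available at its seam and would enter one block. For sufficiency, use induction on the position $g$ of a seam. When this seam is reached, the available nodes are those in the images of letters of rank at least $g$. The edges of the seam between available nodes are exactly those inside the images of rank $g$. So these images become the next blocks.

A simple homomorphism on $\mathcal A$ is described by one of finitely many forms together with the lengths of its periodic chains. Fix a state, an order, and a form of $\eta_j$. Injectivity, compatibility with reversal, the condition above, and the values of $\Lambda_j$ and $\Delta_j$ are all Presburger-definable in the lengths.

The same holds for the relation $F\to_\eta F'$ with $F,F'\in\mathcal F$. Indeed, $\eta(F')$ consists of boundedly many symbols and chains of period at most two. If $\theta(F)=\eta(F')$, then each value of $\theta$ is empty or is a connected part of $\eta(F')$, possibly reversed. So $\theta$ also has one of finitely many forms with unknown lengths. Two terms described in this way are equal if and only if they have the same arrangement of non-unary symbols and their corresponding unary stretches agree in length and at every position. This is a Presburger condition.

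Consequently, the states at level $n$ are computable, and it is decidable whether a backward step leads from one given state to another. We compute all states reachable in this way through states whose alphabets have size at most $K$. They are exactly the states at level $0$ of the codes over $\mathcal A$ of width at most $K$. By Lemma~\ref{lem:exact}, the required counterexample exists if and only if one of them satisfies $\Lambda\subseteq\Sigma_D$, $E\in\mathcal R$, and $F_i\notin\mathcal R$ for all $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}~(II)}
\label{sec:wild}
Call a loop \emph{prime} if it is not a composition of two loops. Cutting the path to the hole at each node of the loop's sort shows that every loop factors uniquely into primes.

Let $s$ be a sort with a bare loop for which (T1) or (T2) fails, and let $A$ be a bare prime loop of sort $s$. The equation $YA=AY$ defines $\{A^n\mid n\ge0\}$, and composition is addition on this set. Presburger relations over $\mathbb N$ are effectively semilinear~\cite{GS}. So each of them, and its complement, is defined on the powers of $A$ by a positive formula.

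We define shapes $B(n)$ of loops that represent numbers $n\ge0$.
\begin{itemize}
\item If (T1) fails, there is a prime loop $B\ne A$ of sort $s$. Its shape differs from that of $A$, because $A$ is bare. Let $B(n)$ be the shape of $A^nB$.
\item Otherwise (T2) fails, and some prime loop $B$ has a node of sort $s$ off the path to its hole. Let $t_s$ be a smallest tree of sort $s$. Let $B(n)$ be the shape obtained from $B$ by replacing the subtree at that node with $A^n[t_s]$.
\end{itemize}
In both cases, ``$X$ has shape $B(n)$ and $Y=A^n$'' is a positive formula in $X$ and $Y$, with the integer fields quantified existentially.

Next we express by a constraint that $X$ has a shape $B(n_0)\cdots B(n_k)$. Any property of a tree or context that depends only on its constructors and on the path to its hole, down to a fixed depth, is positive. It is a finite disjunction over the possible truncations, with fresh variables for the integers and the omitted parts.

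In the first case, we require that $X$ end with a loop of the shape of $B$. We also forbid factorizations $X=X_1X_2$ in which $X_2$ is a loop that begins with neither the shape of $A$ nor that of $B$. The forbidden condition is positive by the previous paragraph.

In the second case, we require that $X$ be nonempty, and forbid factorizations in which $X_2$ is a loop that begins with no $B(n)$. Such an $X_2$ may differ from the shape of $B$ at a bounded depth outside the distinguished subtree, or in the path to its hole. Otherwise, its distinguished subtree is $A^n[z]$ for some $n$, where $z$ neither begins with $A$ nor has the shape of $t_s$. Both possibilities are positive.

Finally, take a two-counter machine with states $0,\ldots,Q-1$, and encode a configuration $(q,i,j)$ by $Q\cdot 2^i3^j+q$. On these numbers, a step of the machine is given by a Presburger relation $\mathit{Step}$. Add the following requirements on $X$.
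\begin{enumerate}
\item It begins with the shape $B(0)B(n)$, where $n$ encodes the initial configuration.
\item It ends with some shape $B(n)B(n')$, where $n'$ is congruent to the halting state modulo $Q$.
\item It has no factor of shape $B(n)B(n')B(n'')$ with $\neg\mathit{Step}(n',n'')$.
\end{enumerate}
The first two are positive, and the third is the negation of a positive formula. By unique factorization into primes, they say that $n_1,\ldots,n_k$ encode a halting computation. The constraint is thus satisfiable if and only if the machine halts. \qed

\end{document}
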